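# After the last plateau: quantized power laws in two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier, Montanari and Zhou proposed that a wide two-layer network learns a single-index target one Hermite component at a time. If the target is a polynomial of degree $L$, this staircase has a last step, yet the risk is still positive after it. We ask what their limiting gradient flow does next.

With $n$ types of neurons, we classify all trajectories whose risk tends to zero. The risk is asymptotic to $Ct^{-1+L/K}$ for an integer $K\in[L+2,n+1]$, and every such integer occurs. Outside a sparse set of times, the neurons form a finite-difference formula with $K-1$ nodes, and their alignment with the target decays like $t^{-1/(2K)}$. The slowest exponent has an open basin however many types there are, even a continuum.

For a linear target, we obtain a universal $t^{-2/3}$ law from every bounded symmetric initialization with no atom at zero. Freezing the first layer can improve this rate to $(\log t)^3/t$.

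## 1 Introduction

The mean-field gradient flow of a two-layer network on a single-index model alternates between plateaus and sudden drops. In the scenario of [BMZ], each drop corresponds to one Hermite component of the target, and the simulations there use a quadratic target. No choice of weights represents such a target exactly, so training continues after all its components have been fitted. How fast does the remaining risk disappear, and what happens to the feature that the network has learnt?

We find three phenomena.

1. *Quantized power laws.* With finitely many types of neurons, the risk decays as a power of time. The exponent counts the clusters into which the neurons have merged.
2. *Loss of alignment.* While the risk goes to zero, the neurons turn back towards orthogonality with the target direction.
3. *Stable slow solutions.* The smallest possible number of clusters gives the worst exponent, and additional neurons do not destabilize it.

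Earlier work describes two related mechanisms.

**Divergence of the weights.** For a large class of networks with polynomial targets, gradient flow started at small loss diverges to infinity [KGDJ]. This result is qualitative. The channels to infinity of [M+] give a geometric picture, in which two neurons merge to compute a derivative of the activation. A full description of channels with more neurons is left open there.

**Feature unlearning.** A learnt direction can be forgotten through overfitting [MU], and also under the population dynamics [INI]. The latter work derives power laws from a fast–slow reduction of a planar system, in which all neurons share one output weight and one alignment.

We allow arbitrarily many distinct neurons. They can collide, die, or spread over several scales, and these possibilities are the main difficulty. We assume no separation of time scales.

Section 2 defines the model and Section 3 reviews further literature. Section 4 treats finitely many types of neurons, and Section 5 arbitrary populations. The proofs are in the appendices.

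**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\rho)$. Integrals with no measure or limits indicated are against $\rho$. The $k$-th Taylor coefficient of $g$ at $0$ is $[z^k]g$. Positive constants $c,C$ may change between lines, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 Setting and terminal order

The target is $\varphi(u_*^\top x)$ with $x\sim\mathsf N(0,I_d)$. The network is $m^{-1}\sum_i a_i\sigma(u_i^\top x)$, with $u_*$ and the $u_i$ unit vectors. Let $\varphi_k,\sigma_k$ be the normalized Hermite coefficients. We assume throughout:

**A1.** All $\sigma_k$ are nonzero, and $\sum_k k^j\sigma_k^2<\infty$ for every $j$.

**A2.** $\varphi$ is a polynomial of degree $L\ge1$.

For example, $\tanh(\cdot+b)$ satisfies A1 for all but countably many $b$.

Our object is the flow obtained in [BMZ, Section 4.4] for $m,d\to\infty$. Neurons are indexed by a probability space $(\Omega,\rho)$, and each has an output weight $a$ and an alignment $s=u^\top u_*$. Put
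$$c_k=\frac{\varphi_k}{\sigma_k},\qquad \mu_k=\int as^k,\qquad e_k=\mu_k-c_k,\qquad p_k=-\sigma_k^2e_k,\qquad P(z)=\sum_{k\ge0}p_kz^k.$$
The risk is $R=\frac12\sum_k\sigma_k^2e_k^2$, and the flow is
$$\varepsilon\dot a=P(s),\qquad \dot s=a(1-s^2)P'(s).\tag{1}$$
The learning rate ratio $\varepsilon>0$ is fixed and arbitrary.

We consider configurations with $a\in L^\infty$ and $\|s\|_\infty<1$. The flow is global in this set, because $R$ is non-increasing and $\|P\|_{C^j[-1,1]}\le C_j\sqrt R$. The *standard initialization* is $s=0$, $a\sim\mathrm P_A$. If $\mathrm P_A$ is supported on $n$ points, we can take $|\Omega|=n$. The case of equal masses is the reduced system simulated in [BMZ].

Define
$$A=\|a\|,\qquad D=\|P(s)\|^2+\big\|a\sqrt{1-s^2}\,P'(s)\big\|^2,\qquad \kappa=\frac{\langle a,P(s)\rangle}R.$$
Along the flow,
$$-\dot R=\varepsilon\|\dot a\|^2+\big\|a\sqrt{1-s^2}\,P'(s)\big\|^2\asymp D,\qquad \varepsilon A\dot A=\kappa R.\tag{2}$$

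The numbers $e_k$ are the moments of the functional
$$E(g)=\int a\,g(s)-\Lambda(g),\qquad\text{where }\ \Lambda(g)=\sum_{k\le L}c_k\,[z^k]g.$$
Thus training approximates a differential operator of order $L$ by a signed measure. In particular, $R>0$ always.

This suggests the rates. A difference formula with spacing $h$ has weights $A\asymp h^{-L}$. If it is exact below degree $K$, then
$$R\asymp h^{2(K-L)}\asymp A^{-\ell_K},\qquad \ell_K:=2(K-L)/L.$$
Gradient flow in the single variable $A$ then leads to the following behavior.

**Definition 1.** A trajectory has *terminal order* $K>L$ if $R(t)\asymp t^{-1+L/K}$ and $A(t)\asymp t^{L/(2K)}$ as $t\to\infty$.

## 3 Further related work

Gerbelot and Mourrat [GM] prove the predictions of [BMZ] for the constant and linear components, and analyze the onset of the quadratic one. Their results concern times that vanish with $\varepsilon$, whereas we let $t\to\infty$.

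Three ideas in our proofs have classical counterparts. A finite-difference formula with real nodes can exceed its generic order of accuracy by at most one [SV]. We need a version of this fact for approximate formulas with degenerating nodes. The study of gradient trajectories through finitely many characteristic exponents, and control functions such as $RA^\ell$, comes from the proof of Thom's gradient conjecture [KMP]. Finally, the sign condition that stabilizes merged neurons is analogous to the one in [FA].

## 4 Finitely many types of neurons

Let $\Omega=\{1,\dots,n\}$, with masses $w_i>0$ and $n\ge L+1$. Set $h=A^{-1/L}$. An *optimal stencil of order $K$* is a signed measure $\nu$ on $\mathbb R$ with exactly $K-1$ atoms such that
$$\int x^k\,d\nu=c_L\mathbf 1_{k=L}\qquad(0\le k<K).$$
Such a formula is exact for one more degree than a generic formula with $K-1$ nodes.

**Theorem 1 (Classification).** There is $R_*>0$, independent of $\varepsilon$, such that every trajectory that reaches $\{R\le R_*\}$ has an integer terminal order $K\in[L+2,n+1]$. Moreover:

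**(a)** $t^{1-L/K}R(t)$ converges to a positive limit, and
$$\frac{\varepsilon A(t)^2}{t\,R(t)}\longrightarrow\frac{4K(K-L)}{L^2}.$$

**(b)** There is a set $\mathcal N\subset[1,\infty)$ with $\int_{\mathcal N}dt/t<\infty$ such that, as $t\to\infty$ outside $\mathcal N$,
$$\max_i|s_i|\asymp t^{-1/(2K)},\qquad \sum_{k\ne K}\sigma_k^2e_k^2=O(t^{-1/K}R),$$
and every limit point of $h^L\sum_iw_ia_i\delta_{s_i/h}$ is an optimal stencil of order $K$.

**(c)** Every integer in $[L+2,n+1]$ is the terminal order of some trajectory. The value $n+1$ occurs on a nonempty open set of initial conditions.

For a quadratic target and ten types, the possible decay exponents of the risk are therefore $\frac24,\frac35,\dots,\frac9{11}$. By (b), the residual concentrates on a single Hermite degree, which is absent from the target.

**Remark 4.1.** Suppose that $\mathrm P_A$ is finitely supported and that the canonical learning order of [BMZ] holds up to level $L$. Since $R_*$ does not depend on $\varepsilon$, Theorem 1 then applies to the standard initialization for all small $\varepsilon$.

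The main step is a description of the configurations at which the flow is slow. We measure speed by $G=A\sqrt D/R$.

**Proposition 1 (Slow configurations).** Take a sequence of configurations with $R\to0$ and $G$ bounded. Along a subsequence, there is an integer $K\in[L+2,n+1]$ such that $R\asymp A^{-\ell_K}$ and $\kappa\to\ell_K$, and one of the following holds.

**(i)** All $s_i$ tend to $0$. In this case
$$\max_i|s_i|\asymp h,\qquad \kappa=\ell_K+O(h),\qquad \sum_{k\ne K}\sigma_k^2e_k^2=O(h^2R),\tag{3}$$
and $h^L\sum_iw_ia_i\delta_{s_i/h}$ converges to an optimal stencil of order $K$.

**(ii)** Some $s_i$ has a nonzero limit. In this case $\int as^{2L+1}P'(s)\le-cR$.

In case (ii), the outlying neurons are pushed towards the origin on average. Proposition 1 is proved in Appendix A, and Theorem 1 in Appendix B.

## 5 Arbitrary populations of neurons

### 5.1 Stability of the slowest exponent

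One might expect the orders $K\le n$ to be exceptional, since they leave some neurons redundant. The next theorem shows that this is false for the lowest order.

**Theorem 2.** Let $(\Omega,\rho)$ be any probability space that can be partitioned into $L+1$ sets of positive measure. There is a nonempty open set of initial conditions in $L^\infty\times L^\infty$ on which the terminal order is $L+2$ and $\|s(t)\|_\infty\asymp t^{-1/(2L+4)}$. In particular, $R(t)\asymp t^{-2/(L+2)}$ on this set.

The proof is in Appendix C. It exhibits a stencil in which every node sits at a nondegenerate maximum of $aP(\cdot)$, so that no cluster can split.

### 5.2 Linear targets from the standard initialization

**Theorem 3.** Let $\varphi(z)=\varphi_1z$. Let $\mathrm P_A$ be symmetric, with bounded support and no atom at $0$. For every $\varepsilon>0$, the flow from the standard initialization satisfies
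$$R(t)\sim\tfrac12\sigma_3^2c_1^2\,h_*(t)^4,\qquad h_*(t):=\Big(\frac{\varepsilon}{12\sigma_3^2\,t}\Big)^{1/6}.$$
Furthermore, $\|s\|_\infty\to0$, $|s|/h_*\to1$ in $\rho$-probability, and $h_*|a|\to|c_1|$ in $L^1(\rho)$.

Even a continuum of neurons thus collapses onto the two-point central difference. Neither the exponent nor the constant depends on $\mathrm P_A$. This collapse slows learning down.

**Corollary 1 (Freezing is faster).** In Theorem 3, assume also that $\mathrm P_A$ has a density bounded below near $0$. Stop training the first layer at any time $t_0>0$, and keep training the second. Then $R(t)=O((\log t)^3/t)$.

Both results are proved in Appendix D. When $\mathrm P_A$ has two atoms, the flow in Theorem 3 reduces to a planar system of the kind studied in [INI].

## 6 Discussion

**Origin of the exponent.** Scaling laws are often traced to the spectrum of a kernel. Here the list of exponents does not depend on the decay of $\sigma_k$. For $n\ge L+2$, the same model has open sets of initial conditions with different exponents.

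**Scope.** All statements concern the limiting flow (1), with $t\to\infty$ taken after $m,d\to\infty$. Assumption A1 excludes ReLU. For $L\ge2$ we do not determine when the standard initialization reaches $\{R\le R_*\}$, or which $K$ it selects. It need not reach this set: if $\varphi_1=0$, then $s$ remains zero. We also leave open the classification for a continuum of neurons.

## A Proof of Proposition 1

### A.1 Preliminaries

Write $r=\sqrt R$ and $N=n+L+1$.

**Lemma 1.** For all configurations,
$$r\asymp\max_{k<N}|e_k|,\qquad |E(g)|\le Cr\|g\|_{C^N[-1,1]},\qquad r\ge c(1+A)^{-n/L}.$$

*Proof.* The value $E(g)$ is unchanged if $g$ is replaced by its Hermite interpolant at the multiset consisting of $s_1,\dots,s_n$ and $L+1$ copies of $0$. This interpolant has degree less than $N$. By Newton's formula, its coefficients are at most $C\|g\|_{C^N}$. Hence $|E(g)|\le C\|g\|_{C^N}\max_{k<N}|e_k|$. Taking $g=z^k$ and using A1 gives the first claim, and the second follows.

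For $\tau\le1$, let $g=z^L\prod_{|s_i|>\tau}(1-z/s_i)$. Then $\Lambda(g)=c_L$, $|\int ag(s)|\le2^nA\tau^L$, and $\|g\|_{C^N}\le C\tau^{-n}$. Taking $\tau=c(1+A)^{-1/L}$ gives $|c_L|/2\le Cr\tau^{-n}$. ∎

Let $\Phi$ be a linear functional on polynomials whose kernel contains a nonzero ideal. Its *annihilator* is the monic generator of the largest such ideal. We use two elementary facts.

**(F1)** If $\Phi(x^k)=0$ for $k<j$ and $\Phi(x^j)\neq0$, the annihilator has degree greater than $j$. Indeed, $\Phi$ is nonzero on every monic polynomial of degree $j$.

**(F2)** Consider a sequence of functionals $\Phi$ and of monic polynomials $f\to f_\infty$ of degree $j$. Suppose that $\Phi(x^k)$ converges for $k<j$, and that $\Phi(x^if)\to0$ for all $i\ge0$. By induction on the degree, $\Phi$ converges on every polynomial. The annihilator of the limit divides $f_\infty$.

Now take a sequence as in Proposition 1. We pass to subsequences freely. By Lemma 1, $A\to\infty$. We may assume that each $s_i$ converges and that $e_k/r\to\hat e_k$ for each $k$.

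By Lemma 1 and A1, $\hat P=P/r$ converges with all derivatives on the closed unit disc to some $P_\infty\not\equiv0$. Likewise, $E/r$ converges to a distribution $E_\infty$ of finite order. Since $E(P)=-2R$, we have $E_\infty(P_\infty)=-2$. Boundedness of $G$ gives
$$|\hat P(s_i)|+(1-s_i^2)\,|a_i\hat P'(s_i)|\le Cr/A.\tag{4}$$

Call $i$ *inner* if $s_i\to0$, and *outer* otherwise. Split $E=E^0+E^1$, where $E^1(g)=\sum_{\rm outer}w_ia_ig(s_i)$. Inserting a fixed cutoff function in Lemma 1 shows that $E^0/r$ and $E^1/r$ are bounded and have limits $E^0_\infty$ and $E^1_\infty$.

Inner neurons exist because $E^0(z^L)\to0$. So $P_\infty(0)=0$ by (4). **We define $K$ to be the order of this zero.**

### A.2 Outer neurons

By (4), $E^1_\infty$ is supported on finitely many zeros of $P_\infty$, and
$$E^1_\infty\big((1-z^2)P'_\infty\,g\big)=0\quad\text{for every smooth }g.\tag{5}$$
At each of these zeros, either $P_\infty$ vanishes to infinite order, or $P_\infty/((1-z^2)P_\infty')$ is smooth nearby. This includes zeros at $\pm1$. Therefore $E^1_\infty(P_\infty)=0$ and $E^0_\infty(P_\infty)=-2$. Since $E^0_\infty$ is supported at $0$,
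$$E^0_\infty(z^k)\ne0\quad\text{for some }k\ge K.\tag{6}$$

### A.3 The scale of the stencil

By Hurwitz's theorem, $\hat P'=\pi U$ on a fixed disc around $0$. Here $\pi$ is monic of degree $K-1$ with roots $z_j\to0$, and $U$ converges uniformly to a function $U_\infty$ without zeros. By (4), $|a_i\pi(s_i)|\le Cr/A$ for inner $i$. With $S=\max_{\rm inner}|s_i|$, this gives
$$E^0(z^j\pi)=-\Lambda(z^j\pi)+O(S^jr/A),\qquad j\ge0.\tag{7}$$
If $K\le L+1$, the choice $j=L+1-K$ yields $c_L=0$ in the limit. Hence $K\ge L+2$.

Let $H$ be the $(L+1)$-th smallest of the $|z_j|$. If $H=0$ along a subsequence, then $\Lambda(z^j\pi)=0$, and (7) contradicts (6). So $H>0$.

Factor $\pi=\pi_1\pi_2$, where $z_j/H$ converges for the roots of $\pi_1$ and tends to infinity for those of $\pi_2$. Set
$$k_1=\deg\pi_1,\qquad q(x)=\lim H^{-k_1}\pi_1(Hx),\qquad \Gamma=H^{k_1}|\pi_2(0)|,\qquad \theta=\frac{rH^{L-1}}\Gamma.$$
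By the choice of $H$, we have $k_1\ge L+1$, and $x^{L+1}$ does not divide $q$.

Since $\pi_2(Hx)/\pi_2(0)\to1$, we have $|[z^k]\pi|\le C\Gamma H^{-k}$. Thus (7) implies
$$r^{-1}|E^0(z^j\pi)|\le C\big(H^{j-1}/\theta+S^j/A\big).\tag{8}$$
If $\theta\to\infty$, this contradicts (6). We may therefore assume that $\theta$ has a finite limit.

An inner neuron is *core* if $s_i/H$ has a finite limit $x_i$. For the other inner neurons we may assume $|s_i|/H\to\infty$. Define
$$\nu(g)=H^L\sum_{\rm core}w_ia_i\,g(s_i/H)\,\frac{\pi_2(s_i)}{\pi_2(0)}.$$
For $g=x^k$ with $k\le k_1+1$, the corresponding term of a non-core inner neuron is at most
$$C\,\frac{\theta H}{A}\,|s_i/H|^{k-k_1}\le \frac{C\theta}A\to0.$$
Up to $o(1)$, then, $\nu(x^k)$ equals $H^L(\Lambda+E^0)$ applied to $(z/H)^k\pi_2(z)/\pi_2(0)$. It follows that
$$\nu(x^k)=c_L\mathbf 1_{k=L}+o(1)+O(\theta H^{k_1+1-k}),\qquad k\le k_1+1.\tag{9}$$
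In addition, $\nu\big(x^jH^{-k_1}\pi_1(Hx)\big)=O(\theta H/A)$ for every $j$.

By (F2), $\nu$ has a limit $\nu_\infty$, whose annihilator $q_0$ divides $q$. It also divides $\prod_{\rm core}(x-x_i)$, so all its roots are real. By (F1), $\deg q_0>L$.

Suppose that $\deg q_0<k_1$ or that $\theta\to0$. Applying (9) to $q_0$ and $xq_0$ gives
$$[x^L]q_0=[x^{L-1}]q_0=0.$$
So $q_0^{(L-1)}$ has a multiple zero at $0$. By Rolle's theorem, a multiple zero of the derivative of a real-rooted polynomial is a zero of that polynomial. Iterating, $x^{L+1}$ divides $q_0$, and hence $q$. This is a contradiction, so
$$q_0=q,\qquad\theta\asymp1.$$

In particular, $k_1\le n$, and every root of $q$ is some $x_i$. Equation (9) gives $[x^L]q=0$, and $q\ne x^{k_1}$. Hence $q$ has at least two distinct roots. For two adjacent ones $x_i<x_j$,
$$|\hat P(s_j)-\hat P(s_i)|\sim H\Gamma\,\Big|U_\infty(0)\int_{x_i}^{x_j}q\,dx\Big|\asymp H\Gamma\asymp rH^L.$$
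Comparison with (4) gives $AH^L\le C$. Conversely, $\nu(x^L)\to c_L$ gives $AH^L\ge c$.

Thus $H\asymp h$. The measures $\nu$ have bounded total variation, so $\nu_\infty$ is a signed measure. Since its annihilator is $q$, it has exactly $k_1$ atoms.

### A.4 There is no intermediate scale

Since $\theta\asymp1$, (8) shows that $E^0_\infty(z^k)=0$ for $k>K$. By (6), $E^0_\infty(z^K)\ne0$.

Let $T=\max(S,\max_j|z_j|)$, and suppose that $T/H\to\infty$. Define
$$\Phi(g)=\frac{T^K}rE^0\big(g(\cdot/T)\big),\qquad \pi_T(x)=T^{1-K}\pi(Tx).$$
We may assume that $\pi_T\to\pi_\infty$ and that $s_i/T\to y_i$ for inner $i$.

We have $\Phi(x^k)\to0$ for $k<K$, while $\Phi(x^K)$ has a nonzero limit. By (8), for $j\ge2$,
$$\Phi(x^j\pi_T)=O\big((H/T)^{j-1}+T/A\big)\to0.$$
By (F2) and (F1), $\Phi$ converges, and the annihilator of the limit is exactly $x^2\pi_\infty$, which has degree $K+1$. This annihilator divides $x^{L+1}\prod_{\rm inner}(x-y_i)$. Core neurons have $y_i=0$, so every root of $\pi_\infty$ is some $y_i$.

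Next, $r/A\asymp H\Gamma=o(T^K)$. By (4), $T^{-K}\hat P(Tx)$ converges to a polynomial $Q$ with $Q'=U_\infty(0)\pi_\infty$ and $Q(y_i)=0$ for all inner $i$. Thus $Q$ vanishes at all its critical points. Counting multiplicities, $Q$ has only one distinct root, which must be $0$. Then all $y_i$ and all roots of $\pi_\infty$ are zero, contradicting the definition of $T$.

Hence $T\asymp H$. So $\pi_2=1$, every inner neuron is core, and $K-1=k_1\le n$. The relation $\theta\asymp1$ now reads $r\asymp h^{K-L}$, that is, $R\asymp A^{-\ell_K}$.

### A.5 Conclusion

The functions $h^{-K}\hat P(hx)$ are uniformly bounded on bounded complex discs. Indeed, their derivatives are, and (4) bounds their values at the inner nodes. Thus $|p_k|\le Crh^{K-k}$ for $k\le K$.

Let $\mu_k^0=\sum_{\rm inner}w_ia_is_i^k$. Then $\mu_k^0=c_k+O(r)$ for $k\le K$. Also $|\mu_k^0|\le A(Ch)^k$, so that $\sum_{k>K}k|\mu_k^0|=O(hr)$. Consequently,
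$$E^0(P)=p_K\mu_K^0+O(hR),$$
$$\sum_{\rm inner}w_ia_i\big(LP(s_i)-s_iP'(s_i)\big)=\sum_k(L-k)p_k\mu_k^0=(L-K)p_K\mu_K^0+O(hR).$$
By (4), the terms $a_is_iP'(s_i)$ are $O(hR)$. Using $E^0(P)+E^1(P)=-2R$, we obtain
$$\kappa R=\ell_KR+\tfrac KLE^1(P)+O(hR).$$
Section A.2 shows that $E^1(P)=o(R)$, so $\kappa\to\ell_K$.

If there is no outer neuron, then $E^1=0$, and the bounds above give (3). The stencil statement follows from Section A.3, because changing $H$ to $h$ preserves the limiting moment identities.

If there is an outer neuron, then $P_\infty$ has a nonzero root, so it is not a monomial. The distribution $E^0_\infty$ kills both $z^{2L+1}P_\infty'$ and $zP_\infty'-KP_\infty$, since they vanish to order greater than $K$. By (5) and $E^1_\infty(P_\infty)=0$, the distribution $E^1_\infty$ kills their difference. Therefore
$$\frac1R\int as^{2L+1}P'(s)\to E_\infty(zP'_\infty-KP_\infty)=-\sum_{k>K}(k-K)\sigma_k^2\hat e_k^2<0.\qquad∎$$

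## B Proof of Theorem 1

For any $(\Omega,\rho)$, (2) and the Cauchy–Schwarz inequality give
$$A(t')\le A(t)+\sqrt{(t'-t)R(t)/\varepsilon},\qquad t'\ge t.\tag{10}$$

**Lemma 2.** Let $(\Omega,\rho)$ be arbitrary. If $R\asymp A^{-\ell_K}$ and $-\dot R\ge cR^2/A^2$ for large $t$, then the terminal order is $K$.

*Proof.* Write $\ell=\ell_K$. Integrating $-\dot R\ge cR^{2+2/\ell}$ gives $R\le Ct^{-\ell/(\ell+2)}$. Summing (10) over dyadic intervals gives $A\le Ct^{1/(\ell+2)}$. The reverse bounds follow from $R\asymp A^{-\ell}$. Finally, $\ell+2=2K/L$. ∎

### B.1 Selection of the exponent

Arguing by contradiction, we can make Proposition 1 uniform. For every $M$ there is $C_M$ such that each configuration with $G\le M$ and $R$ small enough has an index $K\in[L+2,n+1]$ with
$$|\log(RA^{\ell_K})|\le C_M.\tag{11}$$
This index is unique once $\frac2L\log A>2C_M$, which holds for small $R$. The configuration satisfies either (3) or the inequality in (ii), with constants depending only on $M$ and the model. Also, $\kappa-\ell_K\to0$ uniformly as $R\to0$.

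We have $G\ge\kappa$ and $\ell_K\ge4/L$. Taking $M=1$, we find $R_*>0$ such that $G\ge1/L$ on $\{R\le R_*\}$. This choice does not involve $\varepsilon$. Once a trajectory is in this set,
$$-\dot R\ge cR^2/A^2.\tag{12}$$
By (10), $A^2\le C(1+t)$. Hence $R\to0$, and $A\to\infty$ by Lemma 1.

Put $Y_\ell=\log(RA^\ell)$. By (2),
$$\frac{|\dot A|}A\le\frac{\sqrt D}{\varepsilon A}\le\frac CG\,\frac{|\dot R|}R.\tag{13}$$
We can therefore fix $M$ so that
$$G>M\quad\Longrightarrow\quad\dot Y_\ell\le\frac{\dot R}{2R}\quad\text{for all }\ell\in[0,2n].\tag{14}$$

Call a time *slow* if $G\le M$. Slow times form a closed set. This set is unbounded, because otherwise (14) gives $Y_{2n}\to-\infty$, contradicting Lemma 1.

Once $R$ is small, (11) defines a locally constant index $K(t)$ on the slow times. Across a gap between slow times, all the $Y_{\ell_K}$ decrease. Those with a smaller index start below $-C_M$ and stay there. Hence $K(t)$ is non-decreasing, and eventually equals a constant $K$.

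Write $\ell=\ell_K$ and $Y=Y_\ell$. The function $Y$ is bounded at late slow times and monotone on the gaps, so it is bounded. By Lemma 2, the terminal order is $K$. In particular, $R/A^2\asymp1/t$ and $h\asymp t^{-1/(2K)}$.

### B.2 Proof of (a) and (b)

Call a late slow time *regular* if (3) holds with the uniform constants above. Let $\mathcal N$ be the set of all other times $t\ge1$. Define
$$\Psi=\int\psi(s),\qquad\psi(s)=\int_0^s\frac{z^{2L+1}}{1-z^2}\,dz\ge0,\qquad Z=t^{-L/K}\Psi.$$
Then $\dot\Psi=\int as^{2L+1}P'(s)=E(z^{2L+1}P')$, which is $O(R)$ by Lemma 1. Hence both $Z$ and
$$t\dot Z=t^{1-L/K}\dot\Psi-\tfrac LKZ$$
are bounded. Moreover, $-\dot R\ge\varepsilon\dot A^2$ and (2) give
$$\dot Y\le\frac{R}{\varepsilon A^2}\,\kappa(\ell-\kappa).$$

For large $t$ there are three cases.

- At regular times, $t\dot Y\le Ch$ and $\dot\Psi\le Ch\sqrt D\le ChR$.
- At other slow times, $t\dot Y\le o(1)$, $\dot\Psi\le-cR$, and $|\dot R|/R\le C/t$.
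- At non-slow times, (14) holds, and $|\dot R|/R\ge c/t$ by (12).

For a small fixed $\eta>0$ and large $t$, these combine into
$$\dot Y+\eta\dot Z\le C\,\frac ht-c\,\frac Zt-c\,\mathbf 1_{\mathcal N}\frac{|\dot R|}R.$$
The function $h/t$ is integrable at infinity, and $Y+\eta Z$ is bounded. So $Y+\eta Z$ converges, and
$$\int_1^\infty Z\,\frac{dt}t<\infty,\qquad\int_{\mathcal N}\frac{|\dot R|}R\,dt<\infty.$$
The second bound and (12) give $\int_{\mathcal N}dt/t<\infty$. Together with Proposition 1(i), this proves (b).

The first bound and $|t\dot Z|\le C$ give $Z\to0$, so $Y$ has a limit $Y_\infty$. Outside $\mathcal N$,
$$\varepsilon\frac d{dt}A^{\ell+2}=(\ell+2)\kappa e^{Y}\longrightarrow\ell(\ell+2)e^{Y_\infty}.$$
On $\mathcal N$, (12) and (13) bound $1+|\frac d{dt}A^{\ell+2}|$ by $Ct|\dot R|/R$ for large $t$. By dominated convergence, the integral of this bound over $\mathcal N\cap[1,t]$ is $o(t)$. Thus
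$$\varepsilon A^{\ell+2}\sim\ell(\ell+2)e^{Y_\infty}t.$$
Together with $RA^\ell\to e^{Y_\infty}$, this proves (a).

### B.3 Proof of (c)

Take $n$ distinct reals $x_i$. By Rolle's theorem, we can translate them so that $[x^L]\prod_i(x-x_i)=0$. For small $\tau$, set $s_i=\tau x_i$ and choose $a$ to solve the Vandermonde system $e_0=\dots=e_{n-1}=0$. Then $A\asymp\tau^{-L}$, and
$$e_n=-\Lambda\Big(\prod_i(z-s_i)\Big)=O(\tau^{n+1-L}),\qquad |e_k|\le A(C\tau)^k\quad(k>n).$$
Hence $RA^{\ell_{n+1}}\le C$.

For small $\tau$, the risk is small enough for the argument of Section B.1 to apply from time $0$, and $Y_{\ell_K}<-C_M$ for all $L+2\le K\le n$. These conditions are open. By (14), the first slow time has index $n+1$, and the index cannot decrease afterwards.

To obtain any other $K$, divide the neurons into $K-1$ groups of identical neurons and apply the same construction to the groups. ∎

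## C Proof of Theorem 2

Set $K=L+2$ and $\ell=4/L$. Changing the signs of $a$ and $\varphi$ if necessary, assume $c_L>0$. Let $\Omega_0,\dots,\Omega_L$ be the partition, with masses $W_j$.

### C.1 The profile

Minimize $\int(\alpha x^K+\frac12\alpha^2)$ over functions $\alpha,x$ that are constant on each $\Omega_j$, subject to
$$\int\alpha x^k=c_L\mathbf 1_{k=L}\qquad(k<K).$$
Write $\pi(z)=\prod_j(z-x_j)$. The constraints say that the $x_j$ are distinct, that $\sum_jx_j=0$, and that $W_j\alpha_j=c_L/\pi'(x_j)$. The identity $\int\alpha x\pi(x)=0$ then gives
$$\int\alpha x^K=\frac{c_L}2\sum_jx_j^2>0.$$
The objective is thus coercive on the constraint set, and it has a minimizer $(\alpha^*,x^*)$.

The gradients of the constraints are independent, since a polynomial of degree at most $L+1$ with $L+1$ double zeros is zero. Lagrange multipliers give a monic polynomial $Q$ of degree $K$ with
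$$Q(x^*)=-\alpha^*,\qquad Q'(x^*)=0.$$
Hence $Q'=K\pi$ and $\alpha_j^*Q''(x_j^*)=Kc_L/W_j>0$. Each $(\alpha_j^*,x_j^*)$ is therefore a nondegenerate local minimum of $\alpha Q(x)+\frac12\alpha^2$.

For a general configuration, define in this appendix
$$h=(\|\alpha^*\|/A)^{1/L},\qquad\alpha=h^La,\qquad x=s/h,\qquad\Delta=(\alpha-\alpha^*,x-x^*).$$
Also put $\xi=\int\alpha x^K$ and $F=R/h^4$. Let $\xi^*$ be the value of $\xi$ at the minimizer, and $F^*=\frac12\sigma_K^2(\xi^*)^2$. For a small $\zeta>0$, our open set is
$$\|\Delta\|_\infty<\zeta,\qquad h<\zeta^2,\qquad F<F^*+\zeta^2.\tag{15}$$

To see that it is nonempty, take $s=\tau x^*+b$. Then
$$\Lambda\Big(\prod_j(z-s_j)\Big)=-(L+1)c_Lb+O(\tau^2+b^2),$$
which vanishes for some $b=O(\tau^2)$. Choose $a$ constant on each $\Omega_j$ with $e_0=\dots=e_L=0$. Then $e_{L+1}=0$ as well. As $\tau\to0$, we have $h\sim\tau$, $\Delta\to0$ and $F\to F^*$.

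### C.2 Control in mean square

Fix a small $\eta>0$. Start in (15) with $\zeta\ll\eta$, and work on the maximal interval on which $\|\Delta\|_\infty\le\eta$ and $F\le2F^*$. Constants below do not depend on $\zeta$.

Since $e_K=h^2\xi$, we have $R\asymp h^4$. As $R$ decreases, $h\le C\zeta^2$. The bounds $|e_k|\le Ch^2$ give $\int\alpha x^k=c_L\mathbf 1_{k=L}+O(h)$ for $k<K$. Integrating the local minimum property and using $\|\alpha\|=\|\alpha^*\|$, we get
$$c\|\Delta\|^2\le\xi-\xi^*+Ch\le\xi^*\big(\sqrt{F/F^*}-1\big)+Ch.\tag{16}$$

Let $Q_t(z)=P(hz)/(p_Kh^K)$. On bounded sets, $Q_t=Q+q_t+O(h^2)$ in $C^1$, where $q_t$ is a polynomial of degree less than $K$. Put
$$\lambda=-\frac{\langle\alpha,Q_t(x)\rangle}{\|\alpha\|^2},\qquad\beta_1=\frac{|p_K|h^{K+L}}\varepsilon\asymp h^{2L+4},\qquad\beta_2=|p_K|\asymp h^2.$$
The flow (1) becomes
$$\frac{\dot A}A=\beta_1\lambda,\qquad\dot\alpha=-\beta_1\big(Q_t(x)+\lambda\alpha\big),\qquad\dot x=-\beta_2(1-s^2)\alpha Q_t'(x)+\frac{\beta_1\lambda}Lx.\tag{17}$$
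With $u=\|Q_t'(x)\|$ and $v=\|Q_t(x)+\lambda\alpha\|$, (2) yields
$$-\frac{\dot R}R\ge\frac{\varepsilon\dot A^2}R+c(\beta_1v^2+\beta_2u^2),\qquad\frac{\varepsilon\dot A^2}R=\kappa\frac{\dot A}A\asymp\beta_1\lambda^2.\tag{18}$$

A polynomial of degree at most $L$ is determined by its values at the $x_j^*$. Also, $\alpha^*$ and the constant function are linearly independent. Both facts persist quantitatively for $(\alpha,x)$ when $\eta$ is small. Since $Q'(x)$ and $Q(x)+\alpha$ are $O(|\Delta|)$, the coefficient norms satisfy
$$|q_t'|\le C(u+\|\Delta\|+h),\qquad|q_t|+|\lambda-1|\le C(u+v+\|\Delta\|+h).\tag{19}$$
In particular, $\lambda^2+u^2+v^2\ge c$. By (18),
$$-\dot R/R\ge c\beta_1,\qquad\text{and so}\qquad\int h\beta_1\,dt\le C\int R^{-3/4}|\dot R|\,dt\le C\zeta^2.\tag{20}$$

Let $B=1+u+v$. For $k<K$, we have both $|p_k|\le CBh^{2+K-k}$ and $|p_k|\le Ch^2$. Consider the identity
$$L\kappa R=\langle as,P'(s)\rangle+\sum_k(L-k)p_k\mu_k.$$
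The first term on the right is $O(h^4u)$. The term $k=K$ equals $2\sigma_K^2e_K^2=4R+O(Bh^5)$. The remaining terms add up to $O(Bh^5)$. Thus $\kappa=\ell+O(Bh+u)$.

Using (18), $|\lambda|\le CB$ and $Bu\le hB^2+u^2/h$, we find
$$\frac d{dt}\log F\le(\ell-\kappa)\beta_1\lambda-c(\beta_1v^2+\beta_2u^2)\le Ch\beta_1-\frac c2(\beta_1v^2+\beta_2u^2).$$
By (16), $F\ge F^*-Ch$. Integrating, and using (20) and then (16), we conclude that
$$F\le F^*+C\zeta^2,\qquad\|\Delta\|\le C\zeta,\qquad\int(\beta_1v^2+\beta_2u^2)\,dt\le C\zeta^2.$$

### C.3 Control of each neuron

Since $\alpha^*Q''(x^*)>0$, (17) and (19) give, for almost every neuron,
$$\frac d{dt}|x-x^*|\le\beta_2\big(-c|x-x^*|+C\zeta+Cf\big),\qquad f=u+\sqrt{\beta_1/\beta_2}\,v.$$
Here $\int\beta_2f^2\,dt\le C\zeta^2$. Use $\int\beta_2\,dt$ as the time variable. Variation of constants and the Cauchy–Schwarz inequality give $\|x-x^*\|_\infty\le C\zeta$.

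It follows from (17) and (19) that, uniformly over neurons,
$$\dot\alpha=-\beta_1\big(\alpha-\alpha^*+O(\zeta+u+v)\big).$$
Since $\int\beta_1(u+v)^2dt\le C\zeta^2$, the same argument gives $\|\alpha-\alpha^*\|_\infty\le C\zeta$.

For small $\zeta$, the maximal interval is therefore $[0,\infty)$. On it, $R\asymp A^{-\ell}$ and $\|s\|_\infty\asymp h$. Finally, (20) says that $-\dot R\ge cR^2/A^2$, so Lemma 2 applies. ∎

## D Proofs of Theorem 3 and Corollary 1

Changing the signs of $s$ and $\varphi$ if necessary, assume $c_1>0$. By uniqueness, $(a,s)$ is an odd function of the initial weight $a_0$, so the even moments vanish. In Sections D.1–D.3 we may thus replace $a_0$ by $|a_0|>0$ and write
$$P(z)=pz-V(z),\qquad p=\sigma_1^2(c_1-\mu_1),\qquad V(z)={\sum}'\sigma_k^2\mu_kz^k,$$
where $\sum'$ runs over odd $k\ge3$.

### D.1 Positivity

Temporarily replace each $\mu_k$ in $V$ by its positive part. The system remains locally Lipschitz, and
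$$\dot\mu_1=\int\big[\varepsilon^{-1}sP(s)+a^2(1-s^2)P'(s)\big]\le p\int\big[\varepsilon^{-1}s^2+a^2(1-s^2)\big].\tag{21}$$
By Grönwall's inequality, $p$ stays positive.

As long as $a>0$, a neuron cannot return to $s=0$, where $\dot s=ap>0$. While $a,s\ge0$,
$$\frac d{dt}\big[\varepsilon a^2+\log(1-s^2)\big]=2a\big(sV'(s)-V(s)\big)\ge0.\tag{22}$$
Hence $a>0$, $s>0$ and $\varepsilon a^2\ge\varepsilon a_0^2+s^2$ for all $t>0$. The modification therefore has no effect, and $0<\mu_k\le\mu_3$ for $k\ge3$. In particular, on $[0,1]$,
$$3\sigma_3^2\mu_3z^2\le V'(z)\le C\mu_3z^2.$$

### D.2 The risk and the alignments vanish

Integrating (22) over neurons and time gives $\int_0^t\sum'\sigma_k^2\mu_k^2\,dt'\le CA(t)^2$. We also have
$$\varepsilon A\dot A=p\mu_1-{\sum}'\sigma_k^2\mu_k^2.$$
For $t\ge1$ we have $\mu_1\ge c$, because $R(t)\le R(1)<R(0)$. Since $p$ is bounded and $A\ge\|a_0\|$, it follows that
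$$\int_0^t(p+R)\,dt'\le CA(t)^2.$$
Now $\int_0^\infty\|\dot a\|^2dt<\infty$ implies $A^2=o(t)$. Hence $R\to0$.

Let $\bar a=\int a$. Jensen's inequality gives
$$\mu_3\ge\mu_1^3/\bar a^2.\tag{23}$$
So $A\ge\bar a\to\infty$, and $\mu_3\ge c/t$ for large $t$.

From $\varepsilon\dot a\le p$ we get $\|a\|_\infty\le CA^2$. Therefore $\int a^2s^2\le CA^2\sqrt{\mu_1\mu_3}=o(A^2)$. The identity in (21) and its analogue for $\mu_3$ now give
$$\dot\mu_1\ge(1-o(1))A^2p-o(A^2)\mu_3,\qquad\dot\mu_3\ge-o(A^2)\mu_3.$$
The ratio $y=p/\mu_3$ thus satisfies $\dot y\le-\sigma_1^2A^2\big((1-o(1))y-o(1)\big)$, and so $y\to0$.

Fix $\eta>0$. At late times, every neuron with $s\ge\eta$ has $a\ge\eta/\sqrt\varepsilon$ and
$$\frac d{dt}\operatorname{artanh}s=aP'(s)\le-c_\eta\mu_3.$$
As $\mu_3$ is not integrable in time, $\|s\|_\infty\to0$.

In this appendix, define $h$ by $\mu_3=c_1h^2$, and put $x=s/h$ and $\beta=\sigma_3^2c_1$. We have shown that $R\sim\frac12\sigma_3^2c_1^2h^4$ and that, uniformly over neurons,
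$$V(s)\sim\beta h^5x^3,\qquad V'(s)\sim3\beta h^4x^2.$$

### D.3 Exact asymptotics

Fix a large $M$, and now call a time *slow* if $D\le M^2h^{10}$. Along slow times tending to infinity, $\|aP'(s)\|=O(h^5)$. Testing against $s$ gives $p\sim3\beta h^4$, so that
$$P'(s)=3\beta h^4\big[1-x^2+o(1)(1+x^2)\big].$$
Thus $\int a|1-x^2|\le O(h)+o(1)\int a(1+x^2)$, which implies $\int a|1-x^2|=o(\bar a)$. Since $\mu_1=h\int ax$, we obtain $h\bar a\to c_1$.

The same inequality holds with $a_0$ in place of $a$, because $a_0\le a$. It shows that $x\to1$ in probability. Hence $P(s)/h^5\to2\beta$ in probability. This ratio is bounded in $L^2$, so
$$\|\varepsilon\dot a-2\beta h^5\|_{L^1}=o(h^5)\quad\text{at slow times.}\tag{24}$$

At late non-slow times, with $C$ independent of $M$,
$$\|\dot a\|+h^5\le C\sqrt D\le\frac{CD}{Mh^5}\le\frac CM\,\frac d{dt}R^{-1/4}.\tag{25}$$
By (23), $R\bar a^4\ge c$. For large $M$, (25) therefore gives $\frac d{dt}\log(R\bar a^4)\le\dot R/(2R)$ at non-slow times. So the slow times are unbounded. The quantity $R\bar a^4$ converges along them and is monotone on the gaps. Hence $h\bar a\to c_1$ along all times.

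Let $I(t)=(2\beta/\varepsilon)\int_0^th^5dt'$. Integrating (24) and (25) yields
$$\|a-I\|_{L^1}\le C_M+o(I)+(C/M)\,\bar a.$$
Since $\bar a\to\infty$ and $M$ is arbitrary, $a/I\to1$ in $L^1$. Thus $h\sim c_1/I$, and
$$\varepsilon\dot I\sim2\sigma_3^2c_1^6\,I^{-5}.$$
This gives $I^6\sim12\sigma_3^2c_1^6t/\varepsilon$, that is, $h\sim h_*$.

Finally, $\int ax\sim\bar a$ and $\int ax^3\sim\bar a$. Therefore $\int a(x-1)^2(x+2)=o(\bar a)$, and $x\to1$ in probability along all times. ∎

### D.4 Proof of Corollary 1

Return to the symmetric law $\mathrm P_A$. The map $a_0\mapsto s(t_0)$ is $C^1$ and vanishes at $0$. Its derivative there is positive, because the linearized equations are $\varepsilon\dot a=ps$, $\dot s=pa$, with $p>0$. So the law of $s(t_0)$ dominates a multiple of Lebesgue measure on some interval $[-\eta,\eta]$ with $\eta<1/2$.

Consequently, for every polynomial $g$ there is $b\in L^2(\rho)$ such that
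$$\int b\,s(t_0)^k=\int_{-\eta}^\eta g(z)z^k\,dz\quad\text{for all }k,\qquad\|b\|^2\le C\int_{-\eta}^\eta g^2\,dz.$$
Let $g_j$ be the orthonormal Legendre polynomials on $[-\eta,\eta]$, which satisfy $|g_j'(0)|\le Cj$. For $J\ge2$, take $g=c_1\sum_{j<J}g_j'(0)g_j$. Then $\|b\|^2\le CJ^3$. With output weights $b$, we have $e_k=0$ for $k<J$ and $|e_k|\le CJ^{3/2}\eta^k$ for $k\ge J$.

After time $t_0$, the dynamics is the gradient flow of a convex function of $a$. Convexity gives $\frac\varepsilon2\frac d{dt}\|a-b\|^2\le R(b)-R(a)$. Since the risk is non-increasing,
$$R(t)\le R(b)+\frac{\varepsilon\|b-a(t_0)\|^2}{2(t-t_0)}\le CJ^3\Big(4^{-J}+\frac1{t-t_0}\Big).$$
Taking $J=\lceil\log t\rceil$ completes the proof. ∎
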